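# Exact Inference in Noisy Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear factor models with independent factors, in which at least one known pair of errors shares no common shock. The number of factors is known and may exceed the number of measurements. We construct confidence sets for the directions of the loadings whose finite-sample coverage is exactly the nominal one, whatever the distributions of factors and errors. If the factors are non-Gaussian, and their loadings are distinct from one another and from the error pattern, these sets shrink at the root-$N$ rate without moment conditions.

Our main result is that exactness need not cost any local power. For generic loadings, a countable family of bounded moment conditions exhausts the restrictions that the model places on a smooth log-characteristic function. We turn this family into exact randomized tests of all loading directions, and into finite-sample valid tests of one loading when the others are unknown. For non-Gaussian factors, these tests attain the semiparametric information bound, taken over arbitrarily small neighborhoods of the latent distribution. This bound is proved assuming finite moments of all orders, finite information, and a characteristic function without zeros.

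**JEL codes:** C12, C14, C38.

**Keywords:** Noisy ICA, factor models, exact tests, weak identification, semiparametric efficiency.

## 1 Introduction

Noisy Independent Component Analysis (ICA) explains $L$ measurements by $K$ mutually independent factors and a vector of errors:

$$Y=\Lambda X+U. \tag{1}$$

The distributions of $X$ and $U$ are unknown, and the data are $N$ independent draws of $Y$. With $L=2$ and $K=1$ this is a regression with a mismeasured regressor, whose slope is identified when the regressor is not Gaussian (Reiersøl, 1950). Bonhomme and Robin (2009) allow for several factors, and for errors that are non-Gaussian and partly dependent. When $J$ pairs of errors are unrelated, their quasi-JADE estimator recovers up to $\min\{J,L\}$ columns of $\Lambda$ from cumulants of orders two to four.

It is harder to say how far such estimates can be trusted. The asymptotic variance involves eighth moments, and Bonhomme and Robin found its plug-in estimate too imprecise to use even with more than 10,000 observations. They turn to the bootstrap. Their simulations also show biases that grow as the factors approach normality. Both difficulties have general causes. Wald intervals lose their coverage near points where identification fails (Gleser and Hwang, 1987; Dufour, 1997). A moment cannot be tested unless the tails are restricted (Bahadur and Savage, 1956).

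More is known when there is no noise and $K=L$, because a candidate $\Lambda$ then reveals the factors. One can invert a test of their independence (Drautzburg and Wright, 2023), or estimate their densities and use the efficient score (Chen and Bickel, 2006; Lee and Mesters, 2024). With noise, the factors cannot be recovered. Bickel and Ritov (1987) obtain asymptotic efficiency for one factor and Gaussian errors. Jurečková, Picek and Saleh (2010) give rank tests for particular hypotheses in measurement error models. Recent inference with several latent slopes is asymptotic and relies on cumulants (Nath and Yuan, 2026). We know of no published exact confidence set for the multi-factor noisy model with unknown distributions.

This paper shows that a single procedure can be both exact and efficient in that model. Throughout, $K$ is known but arbitrary, at least one known pair of errors shares no shock, and inference concerns the directions of the columns of $\Lambda$. There are three results.

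First, a randomization test gives confidence sets with exact coverage as soon as $N\ge J2^{K+2}$. Coverage requires no moments, no rank condition and no departure from normality. If the factors are non-Gaussian, the columns of $\Lambda$ are not proportional, and each factor loads on some pair of unrelated errors, the sets shrink at the rate $N^{-1/2}$ (Theorem 3).

Second, the model has many more exact identities than this test uses, and together they are complete (Theorem 2). The result holds under a rank condition that is satisfied by almost every $\Lambda$ for any $K$, and by every $\Lambda$ that meets the rank condition of Bonhomme and Robin. In particular, bounded functions of finitely many observations capture even the restrictions on the covariance matrix.

Third, we combine these identities into randomized tests whose rejection probability is exactly $\alpha$ under every null distribution (Theorem 4). A variant tests one loading at level $\alpha$ when the others are unknown (Theorem 5). Suppose that the rank condition holds, the factors are non-Gaussian, all moments and the information are finite, and the characteristic function has no zeros. Then no competitor improves on the local power of this variant by a fixed margin throughout a neighborhood of the latent distribution, even if the competitor is only asymptotically valid there (Theorem 6).

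Several ingredients come from elsewhere. Differencing a log-characteristic function is the method of Darmois and Skitovich (see Kagan, Linnik and Rao, 1973). Finite configurations whose projections cancel are familiar in the theory of ridge functions (Pinkus, 2015). Aliev and Ismailov (2020) show that a smooth sum of arbitrary ridge functions is a sum of smooth ones plus a polynomial. In our problem that polynomial carries the low-order cumulants, and removing it is the central step of Theorem 2. Newey (2004) links efficiency to spanning by moment conditions. For the mean of a bounded variable, Romano and Wolf (2000) combine finite-sample validity with efficiency. Our device for doing so is the hedging argument of Shafer and Vovk (2001); see also Koning and van Meer (2025) and Voráček and Orabona (2025).

Section 2 sets out the model and its exact restrictions. Section 3 studies what these restrictions identify. Section 4 builds the tests and proves their optimality, and Section 5 concludes. The longer proofs are in the appendix.

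## 2 Model and moment restrictions

### 2.1 The model

Let $L\ge2$ and $K\ge1$, and let $\lambda_1,\dots,\lambda_K$ be the columns of $\Lambda$, all nonzero. Let $\mathcal J$ be a known set of $J\ge1$ pairs $(\ell,m)$ with $1\le \ell<m\le L$. Let $\mathcal C$ be the family of nonempty subsets of $\{1,\dots,L\}$ that contain no pair of $\mathcal J$. It includes all singletons.

**Assumption A1** *Equation (1) holds, and $X_1,\dots,X_K,U$ are mutually independent.*

**Assumption A2** *$U$ is distributed as a sum of independent vectors $U^0+\sum_{C\in\mathcal C}U^C$. The coordinates of $U^C$ vanish outside $C$, and $U^0$ is Gaussian with $\operatorname{Cov}(U^0_\ell,U^0_m)=0$ for $(\ell,m)\in\mathcal J$.*

Both assumptions are maintained throughout. Assumption A2 covers independent, clustered and moving average errors. By the Darmois–Skitovich theorem it covers any linear transformation of independent shocks such that $U_\ell$ and $U_m$ are independent for $(\ell,m)\in\mathcal J$. This is the class in Lemma 1 of Bonhomme and Robin.

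We write $\nu$ for the distribution of $(X,U)$, and $\mathcal N$ for the set of all distributions allowed by A1 and A2. Constants count as Gaussian. Since no variance is assumed to exist, the length of $\lambda_k$ can be absorbed in $X_k$. The parameters are therefore the directions of the columns, that is, the ratios of the loadings on each factor.

### 2.2 Moment restrictions

Let $j$ range over $\{1,\dots,K\}\cup\mathcal C$. For $t\in\mathbb R^L$, put $\pi_kt=\lambda_k\cdot t$ and $\pi_Ct=(t_\ell)_{\ell\in C}$. The characteristic function of $Y$ factors as

$$\varphi(t)=\prod_jf_j(\pi_jt), \tag{2}$$

where each $f_j$ is continuous with $f_j(0)=1$, and $f_k$ is the characteristic function of $X_k$. The Gaussian term fits this form because each monomial in its exponent involves only a set in $\mathcal C$.

Call two lists of frequencies $(t_1,\dots,t_H)$ and $(t'_1,\dots,t'_H)$ *balanced* if, for every $j$, the list $(\pi_jt_i)_i$ is a rearrangement of $(\pi_jt'_i)_i$. By (2), balanced lists satisfy

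$$\prod_{i=1}^H\varphi(t_i)=\prod_{i=1}^H\varphi(t'_i). \tag{3}$$

Equivalently, the bounded kernel

$$\exp\Big(\mathrm i\sum_it_i\cdot y_i\Big)-\exp\Big(\mathrm i\sum_it'_i\cdot y_i\Big) \tag{4}$$

has mean zero when evaluated at $H$ independent observations, for every $\nu\in\mathcal N$.

A balanced pair of lists is *polynomial* if the frequencies are polynomials in the entries of $\Lambda$ with rational coefficients, and the rearrangements hold identically in $\Lambda$. There are countably many such pairs. Each gives a moment condition at every $\Lambda$.

**Cubes.** Fix $(\ell,m)\in\mathcal J$. Take steps $v_1,\dots,v_M$, with $M\ge K+2$, such that $v_k\perp\lambda_k$ for $k\le K$ and $v_{K+1},v_{K+2}$ are multiples of the coordinate vectors $e_\ell,e_m$. Consider the points $t+\sum_{i\in S}v_i$ for $S\subset\{1,\dots,M\}$.

Those with $|S|$ even and those with $|S|$ odd form a balanced pair, which we call a *cube*. Indeed, each $\pi_j$ annihilates some step $v_i$, and adding or removing $i$ matches the two lists. Every cube is a limit of polynomial cubes: take $v_k=(|\lambda_k|^2\mathrm{Id}-\lambda_k\lambda_k^{\mathrm T})s_k$, and let $t$, the $s_k$ and the other steps be rational.

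Cubes give an equality in distribution. For a candidate $L$-by-$K$ matrix $\widetilde\Lambda$ with nonzero columns, let $R_k$ be the orthogonal projector on $\widetilde\lambda_k^\perp$. Put $R_{K+1}=e_\ell e_\ell^{\mathrm T}$, $R_{K+2}=e_me_m^{\mathrm T}$ and $M=K+2$. Index $2^M$ observations by the sets $S$, and define

$$T^+=\Big(\sum_{|S|\text{ even}}Y_S,\ \ R_1\sum_{|S|\text{ even},\,S\ni1}Y_S,\ \dots,\ R_M\sum_{|S|\text{ even},\,S\ni M}Y_S\Big).$$

Define $T^-$ in the same way from the odd sets.

**Lemma 1** *If $\widetilde\Lambda=\Lambda$, then $T^+$ and $T^-$ are independent and identically distributed, for every $\nu\in\mathcal N$.*

*Proof.* The two vectors use different observations. Their characteristic functions at $(t,s_1,\dots,s_M)$ are the two sides of (3) for the cube with steps $R_is_i$. ∎

## 3 Identification results

We first show that cubes identify the loadings. We then show that polynomial balanced pairs capture the whole of restriction (2).

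### 3.1 Identification of factor loadings

**Assumption A3** *No two columns of $\Lambda$ are proportional, and for each $k$ there is $(\ell,m)\in\mathcal J$ with $\lambda_{\ell k}\lambda_{mk}\ne0$.*

If A3 fails, either two factors can be merged or one can be absorbed in the errors.

Let $\varphi^\pm$ be the characteristic functions of $T^\pm$, and let $\gamma$ be the standard normal distribution on $\mathbb R^{L(M+1)}$. Define

$$\mathcal D(\widetilde\Lambda)^2=\sum_{(\ell,m)\in\mathcal J}\int|\varphi^+-\varphi^-|^2\,d\gamma,\qquad \delta(\widetilde\Lambda)=\max_{k\le K}\min_{i\le K}|R_i\lambda_k|.$$

Thus $\delta$ is the largest distance from a true column to the nearest candidate direction.

**Theorem 1** *Suppose that $\Lambda$ satisfies A3 and that no factor is Gaussian. There is a constant $c$, depending on $(\Lambda,\nu)$, such that $\delta(\widetilde\Lambda)\le c\,\mathcal D(\widetilde\Lambda)$ for every candidate $\widetilde\Lambda$.*

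See Section A.1 for the proof.

### 3.2 Completeness of the restrictions

Cubes discard information. They have at least three steps, so their identities survive the addition of any independent Gaussian vector to $Y$. They therefore ignore the covariance restrictions on which factor analysis rests. Other balanced pairs recover these restrictions.

For $d\ge2$, consider the multisets $\{i_1,\dots,i_d\}$ of measurement indices that contain a pair of $\mathcal J$. Let $Q^{(d)}$ have one row for each of them, with entry $\lambda_{i_1k}\cdots\lambda_{i_dk}$ in column $k$. The matrix $Q^{(2)}$ is the matrix $Q_{\mathcal J}$ of Bonhomme and Robin.

**Assumption A4** *For each $d\ge2$, the matrix $Q^{(d)}$ has full row rank or full column rank.*

**Lemma 2** *Assumptions A3 and A4 hold if $Q^{(2)}$ has rank $K$. For any $K$, $L$ and $\mathcal J$, they hold for Lebesgue-almost every $\Lambda$.*

*Proof.* If $Q^{(2)}$ has rank $K$, its columns are nonzero and not proportional, which gives A3. Choose $v$ with $v\cdot\lambda_k\ne0$ for all $k$. If $Q^{(d)}c=0$, then $Q^{(2)}$ annihilates $(c_k(v\cdot\lambda_k)^{d-2})_k$, so $c=0$. For the second claim, distinct monomials are linearly independent functions, so every minor of $Q^{(d)}$ is a nonzero polynomial in $\Lambda$. ∎

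**Theorem 2** *Suppose that $\Lambda$ satisfies A3 and A4, and let $r:\mathbb R^L\to\mathbb C$ be infinitely differentiable. The following statements are equivalent.*

*(i) $\sum_ir(t_i)=\sum_ir(t'_i)$ for every polynomial balanced pair, evaluated at $\Lambda$.*

*(ii) $r(t)=\sum_jr_j(\pi_jt)$ for some infinitely differentiable functions $r_j$.*

See Section A.2 for the proof.

Linear algebra alone turns (i) into a representation by arbitrary, possibly non-measurable, functions. Such functions are of no statistical use. Theorem 2 provides smooth ones, which Section 4.4 converts into perturbations of the latent distributions.

## 4 Inference

Fix $\alpha\in(0,1)$ and suppose that $N\ge J2^{K+2}$. A test is a statistic with values in $[0,1]$, read as the probability of rejecting. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 4.1 An exact confidence set

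Assign $n_0=\lfloor N/(J2^{K+2})\rfloor$ disjoint groups of $2^{K+2}$ observations to each pair of $\mathcal J$. Compute $T_b^\pm$ from each group $b$. Given one sign $\epsilon_b$ for each group, put

$$\widehat{\mathcal D}_\epsilon(\widetilde\Lambda)^2=\sum_{(\ell,m)\in\mathcal J}\int\Big|\frac1{n_0}\sum_b\epsilon_b\big(e^{\mathrm i\omega\cdot T_b^+}-e^{\mathrm i\omega\cdot T_b^-}\big)\Big|^2\gamma(d\omega),$$

where $b$ runs over the groups assigned to $(\ell,m)$. Write $\widehat{\mathcal D}$ when all signs are positive. This is a Gaussian-kernel two-sample statistic (Gretton et al., 2012), and it has a closed form.

Let $\mathbb P_\epsilon$ make the signs independent and fair, and let $\xi$ be an independent uniform variable on $[0,1]$. Define

$$\widehat p(\widetilde\Lambda)=\mathbb P_\epsilon(\widehat{\mathcal D}_\epsilon>\widehat{\mathcal D})+\xi\,\mathbb P_\epsilon(\widehat{\mathcal D}_\epsilon=\widehat{\mathcal D}),\qquad \mathcal S_\alpha=\{\widetilde\Lambda:\widehat p(\widetilde\Lambda)>\alpha\}.$$

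**Theorem 3** *(i) For every $\Lambda$ and every $\nu\in\mathcal N$, we have $\mathbb P(\Lambda\in\mathcal S_\alpha)=1-\alpha$.*

*(ii) If $\Lambda$ satisfies A3 and no factor is Gaussian, then*

$$\mathbb E\sup_{\widetilde\Lambda\in\mathcal S_\alpha}\delta(\widetilde\Lambda)\le c\,(\alpha N)^{-1/2},$$

*where $c$ depends on $(\Lambda,\nu)$ but not on $\alpha$ or $N$, and $\sup\emptyset=0$.*

See Section A.3 for the proof.

If one knows only that some pair of errors satisfies A2, the union of these sets over all single pairs still has coverage at least $1-\alpha$.

### 4.2 Exact tests with prescribed local power

To discuss power, we remove the indeterminacy of scales and labels. Let $\Theta\subset\mathbb R^p$ be compact and convex with nonempty interior, and let $\Lambda(\theta)$ be affine in $\theta$. We require that each column have one entry fixed at 1, and that distinct points of $\Theta$ give distinct sets of column directions. All other entries may be free.

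Enumerate the real and imaginary parts of the polynomial kernels (4) as $\kappa_1(\theta),\kappa_2(\theta),\dots$. At a point $(\theta^0,\nu)$ with finite variances, define

$$g_r(y)=\sum_i\mathbb E[\kappa_r(\theta^0)\mid Y_i=y],\qquad D_r=-\mathbb E\,\partial_\theta\kappa_r(\theta^0),$$

where $Y_1,Y_2,\dots$ denote here the independent observations that enter the kernel. Let $V^q$ be the covariance matrix of $g_1(Y),\dots,g_q(Y)$, and let $D^q$ have rows $D_1,\dots,D_q$. The information that the identities carry in direction $h\in\mathbb R^p$ is

$$\mathcal I(h)=\sup_q\ \sup_{a\in\mathbb R^q}\big(2a^{\mathrm T}D^qh-a^{\mathrm T}V^qa\big). \tag{5}$$

**Assumption A5** *The point $\theta^0$ is interior to $\Theta$, and $\Lambda(\theta^0)$ satisfies A3. No factor is Gaussian, $X$ and $U$ have finite variances, and $\mathcal I(h)<\infty$ for all $h$.*

**Lemma 3** *Under A5, $\mathcal I(h)=h^{\mathrm T}\mathcal Ih$ for a positive definite matrix $\mathcal I$. The last condition of A5 follows from the others if $U$ has a density with finite Fisher information.*

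See Section A.4 for the proof. Assumption A5 is used only for statements about power.

Let $\Psi:\mathbb R^s\to[0,1]$ be measurable with $\mathbb E\Psi(\mathcal Z)=\alpha$, where $\mathcal Z$ is standard normal on $\mathbb R^s$. For now $s=p$. The test of a value $\theta$ has two steps.

**Weighting.** Cut the sample into blocks of $n=\lfloor N^{1/4}\rfloor$ observations. Set aside $B_0=\lfloor N^{1/2}\rfloor$ pilot blocks, leaving $B=\lfloor N/n\rfloor-B_0$ main blocks.

Let $q$ be the largest integer not exceeding $\log N$ with two properties. The lists defining $\kappa_1,\dots,\kappa_q$ have length at most $\min\{n,\log N\}$. Their frequencies, together with the first two derivatives in $\theta$, are bounded by $\log N$ on $\Theta$. Then $q\to\infty$.

In block $b$, average each of these kernels over all ordered tuples of distinct observations. Multiply by $\sqrt n$ to obtain $Z_b(\theta)\in\mathbb R^q$. From the pilot blocks, compute

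$$\widehat V=\frac1{B_0}\sum_b Z_b(\theta)Z_b(\theta)^{\mathrm T},\qquad \widehat D=-\frac1{B_0\sqrt n}\sum_b\partial_\theta Z_b(\theta).$$

Put $\widehat W=W(\widehat V,\widehat D)$, where

$$W(V,D)=G\,(G^{\mathrm T}VG)^{-1/2},\qquad G=(V+q^{-1}\mathrm{Id})^{-1}D. \tag{6}$$

If $q=0$ or an inverse does not exist, the test is the constant $\alpha$.

**Hedging.** Let $\eta=1/\log N$. For $y\in[0,1]$ and $x\in\mathbb R^s$, define

$$u(y,x)=\eta\alpha+(1-\eta)\,\mathbb E\,\Psi\Big(\frac{x+\sqrt{1+\eta-y}\,\mathcal Z}{\sqrt{1+\eta}}\Big).$$

Start from $x_0=0$ and $\tau_0=\alpha=u(0,0)$. For the main blocks $b=1,\dots,B$, put

$$w_b=\widehat W\,\nabla_xu\big(\tfrac{b-1}B,x_{b-1}\big),\qquad x_b=x_{b-1}+B^{-1/2}\widehat W^{\mathrm T}Z_b(\theta),$$

$$\tau_b=\tau_{b-1}+B^{-1/2}\,w_b\cdot Z_b(\theta)\ \mathbf 1\Big\{2|w_b|\sqrt{nq/B}\le\min(\tau_{b-1},1-\tau_{b-1})\Big\}. \tag{7}$$

The test is the final value, $\tau(\theta)=\tau_B$.

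**Theorem 4** *(i) For all $\theta\in\Theta$ and $\nu\in\mathcal N$, we have $0\le\tau(\theta)\le1$ and $\mathbb E_{\theta,\nu}\,\tau(\theta)=\alpha$.*

*(ii) Under A5, for every $h\in\mathbb R^p$,*

$$\mathbb E_{\theta^0+h/\sqrt N,\,\nu}\ \tau(\theta^0)\longrightarrow\mathbb E\,\Psi(\mathcal Z+\mathcal I^{1/2}h).$$

See Section A.5 for the proof.

Every size-$\alpha$ test in the Gaussian experiment with information $\mathcal I$ thus has an exact counterpart, built without knowledge of $\nu$. For example, if $\Psi$ is the chi-square test, the limit is the noncentral chi-square power with parameter $h^{\mathrm T}\mathcal Ih$. The set $\{\theta:\tau(\theta)\le\xi\}$ has coverage exactly $1-\alpha$.

### 4.3 Inference on one loading

Now consider the hypothesis $\theta_1=c$ against $\theta_1>c$, with the other loadings unknown. Take $s=1$ and $\Psi(x)=\mathbf 1\{x>z_\alpha\}$. Replace (6) by

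$$W(V,D)=G_1\,(G_1^{\mathrm T}VG_1)^{-1/2},\qquad G_1=G\,(D^{\mathrm T}G)^{-1}e_1. \tag{8}$$

Following Berger and Boos (1994) and Chaudhuri and Zivot (2011), we minimize over a preliminary confidence set:

$$\tau^*(c)=(1-\eta)\inf\big\{\tau(\theta):\ \theta\in\Theta,\ \theta_1=c,\ \Lambda(\theta)\in\mathcal S_{\alpha\eta}\big\},$$

with $\inf\emptyset=1$. The infimum is universally measurable.

**Theorem 5** *(i) $\mathbb E_{\theta,\nu}\,\tau^*(\theta_1)\le\alpha$ for all $\theta\in\Theta$ and $\nu\in\mathcal N$.*

*(ii) Under A5, with $\sigma^2=(\mathcal I^{-1})_{11}$, for every $h\in\mathbb R^p$,*

$$\liminf_N\ \mathbb E_{\theta^0+h/\sqrt N,\,\nu}\ \tau^*(\theta^0_1)\ \ge\ \Phi(h_1/\sigma-z_\alpha).$$

See Section A.6 for the proof.

### 4.4 Efficiency

So far, $\mathcal I$ measures the information in one family of moment conditions. The next theorem shows that the model contains no more. For an integer $\beta\ge2$, let $\mathcal N_\varepsilon$ be the set of elements of $\mathcal N$ within distance $\varepsilon$ of $\nu$ in the Wasserstein metric of order $\beta$.

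**Theorem 6** *Suppose that A5 holds and that $\Lambda(\theta^0)$ satisfies A4. Suppose also that $X$ and $U$ have moments of all orders, and that $\varphi$ has no real zeros. Let $\mathcal I$ and $\sigma$ be computed at $(\theta^0,\nu)$. For every $\beta\ge2$ and $\varepsilon>0$ there is $\nu^*\in\mathcal N_\varepsilon$ with the following properties.*

*(i) There is a parametric submodel $(\Lambda(\theta),\nu^*_\theta)$, with $\nu^*_\theta\in\mathcal N_\varepsilon$ and $\nu^*_{\theta^0}=\nu^*$, in which the law of $Y$ is differentiable in quadratic mean at $\theta^0$ and has Fisher information at most $(1+\varepsilon)^2\mathcal I$.*

*(ii) Let $\chi_N$ be any tests such that $\limsup_N\sup\mathbb E_{\theta,\nu'}\chi_N\le\alpha$, where the supremum is over $\theta\in\Theta$ with $\theta_1=\theta^0_1$ and over $\nu'\in\mathcal N_\varepsilon$. Then, whenever $h_1>0$,*

$$\limsup_N\ \mathbb E_{\theta^0+h/\sqrt N,\,\nu^*}\ \chi_N\ \le\ \Phi\big((1+\varepsilon)h_1/\sigma-z_\alpha\big).$$

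See Section A.7 for the proof.

The competitors in (ii) may use cumulants of any order, and may be tailored to $\nu$. The assumptions cover log-normal factors with normal errors, which is the main simulation design of Bonhomme and Robin.

The bound concerns arbitrarily small neighborhoods of $\nu$. We do not claim that it equals the tangent-space bound at the single point $\nu$. It is sharp in this neighborhood sense. By (5), the information is a supremum of continuous functions of $\nu$, hence lower semicontinuous. Also, $\nu^*$ satisfies A5. So, as $\varepsilon\to0$, the power that Theorem 5 guarantees at $\nu^*$ and the upper bound in (ii) have the same limit.

**Practical remark.** The statistic of Section 4.1 is explicit, although its group size doubles with each factor. The tests of Sections 4.2 and 4.3 rely on an enumeration of identities. Their validity does not depend on which identities are retained, but we give no bound on the sample size at which their limiting power is approached.

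## 5 Conclusion

Independence restricts the distribution of finitely many observations in ways that require no moments. These restrictions give exact inference on loading directions in noisy ICA, for any number of factors and with partly dependent errors. For generic loadings they are complete. Under the regularity conditions of Theorem 6, finite-sample validity then costs no local power.

Two questions remain. One is whether exact tests can be efficient when A4 fails. The other is how to find short balanced pairs that carry most of the information, which would make the efficient tests convenient in applications.

## APPENDIX

## A Mathematical proofs

Write $\Delta_vf(t)=f(t+v)-f(t)$. Near the origin, $\psi_j$ denotes the continuous logarithm of $f_j$ with $\psi_j(0)=0$. Under A3, for $k'\ne k$ we fix vectors $v_{kk'}$ such that $v_{kk'}\cdot\lambda_{k'}=0$ and $v_{kk'}\cdot\lambda_k=1$.

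We use Marcinkiewicz's theorem in its local form: a distribution whose log-characteristic function is a polynomial near zero is Gaussian (see Kagan, Linnik and Rao, 1973).

### A.1 Proof of Theorem 1

Fix $k$, and choose $(\ell,m)\in\mathcal J$ with $\lambda_{\ell k}\lambda_{mk}\ne0$. Put

$$F(t,s)=\prod_{i=1}^M\Delta_{R_is_i}\log\varphi(t).$$

There is $\rho>0$, independent of $\widetilde\Lambda$, such that $F$ is defined, $|F|\le1$ and $|\varphi^-|\ge1/2$ whenever $|t|,|s_i|\le\rho$. Since $\varphi^+=\varphi^-e^{\pm F}$, on this set

$$|\varphi^+-\varphi^-|\ge|F|/8. \tag{9}$$

The last two differences remove the error terms. Hence $F$ is a sum of $K$ terms, and the term indexed by $k'$ depends on $t$ only through $\lambda_{k'}\cdot t$.

Let $w_0$ be smooth and supported in $|t|<\rho$, and put $w=\prod_{k'\ne k}(v_{kk'}\cdot\nabla)w_0$. Then $w$ integrates to zero against every continuous function of $\lambda_{k'}\cdot t$ with $k'\ne k$. Define the smooth function $G(a)=\int w(t)\psi_k(\lambda_k\cdot t+a)\,dt$, and let $a_i=s_i\cdot R_i\lambda_k$. We obtain

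$$\int w(t)F(t,s)\,dt=\prod_{i=1}^M\Delta_{a_i}G(0)=\Big(\prod_{i=1}^Ma_i\Big)\int_{[0,1]^M}G^{(M)}\Big(\sum_iy_ia_i\Big)dy. \tag{10}$$

Let $\bar w_0$ be the density of the image of $w_0(t)\,dt$ under $t\mapsto\lambda_k\cdot t$. It can be any smooth function supported in a small interval around zero, and

$$G^{(M)}(0)=\pm\int\bar w_0^{(M+K-1)}(x)\,\psi_k(x)\,dx.$$

Since $\psi_k$ is not a polynomial near zero, we can choose $w_0$ so that $G^{(M)}(0)\ne0$.

For $s_1,\dots,s_M$ in a small ball independent of $\widetilde\Lambda$, the modulus of (10) is then at least a positive constant times $\prod_i|a_i|$. Apply the Cauchy–Schwarz inequality in $t$, integrate the square over the $s_i$, and use (9). As $|R_{K+1}\lambda_k|$ and $|R_{K+2}\lambda_k|$ are positive constants, this gives

$$\prod_{i=1}^K|R_i\lambda_k|\le c_k\,\mathcal D(\widetilde\Lambda). \tag{11}$$

If $\mathcal D$ is below a small constant, (11) places a candidate direction close to each true direction. The $K$ true directions are distinct, so this matching is one-to-one. For each $k$, the other $K-1$ terms of the product are therefore bounded away from zero, and $\delta\le c\,\mathcal D$. For larger $\mathcal D$ the inequality holds because $\delta$ is bounded. ∎

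### A.2 Proof of Theorem 2

Statement (ii) clearly implies (i). Assume (i).

Let $A$ be an $L$-by-$K$ matrix of indeterminates, with columns $a_k$. Let $\mathcal O$ be the ring of quotients of rational-coefficient polynomials in $A$ whose denominators do not vanish at $\Lambda$. Write $\bar x$ for the value of $x\in\mathcal O$ at $A=\Lambda$. Then $x$ is invertible whenever $\bar x\ne0$. On $\Gamma=\mathcal O^L$, define $\pi_kt=a_k\cdot t$ and $\pi_Ct=(t_\ell)_{\ell\in C}$.

Statement (i) extends to balanced pairs in $\Gamma$. To see this, multiply all frequencies by $yb$, where $b$ is a common denominator and $y$ is rational. The resulting pair is polynomial. Let $y\to1/\bar b$ and use the continuity of $r$.

**Step 1: reduction to a polynomial.** By continuity, (i) holds for all cubes. Differentiating with respect to the steps gives

$$\partial_\ell\partial_m\prod_{k=1}^K(v_k\cdot\nabla)\,r=0\qquad\text{for all }(\ell,m)\in\mathcal J\text{ and }v_k\perp\lambda_k. \tag{12}$$

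For each $k$, take a pair $(\ell,m)$ as in A3 and put

$$q_k(x)=\frac{x_\ell x_m}{\lambda_{\ell k}\lambda_{mk}}\prod_{k'\ne k}(v_{kk'}\cdot x).$$

This form has degree $K+1$. It equals one at $\lambda_k$ and vanishes at the other columns. By (12), $q_k(\nabla)r$ is a smooth function of $\lambda_k\cdot t$. Let $r_k$ be a $(K+1)$-fold primitive of that function. Then $\widetilde r=r-\sum_kr_k(\lambda_k\cdot t)$ satisfies (12), and $q_k(\nabla)\widetilde r=0$ for all $k$.

The forms $q_k$ and the products $\prod_k(v_k\cdot x)$, with $v_k\perp\lambda_k$, have no common complex zero other than the origin. Indeed, the products vanish simultaneously only on the lines $\mathbb C\lambda_k$. By the Nullstellensatz, the ideal that these forms generate contains all monomials of some degree $e$. Hence $\partial_\ell\partial_m\widetilde r$ is a polynomial of degree less than $e$, for each $(\ell,m)\in\mathcal J$.

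Let $P$ be the Taylor polynomial of $\widetilde r$ at zero of degree $e+1$. Then $f=\widetilde r-P$ satisfies $\partial_\ell\partial_mf=0$ for $(\ell,m)\in\mathcal J$. In the identity

$$f(t)=\sum_{C\subset\{1,\dots,L\}}\Big(\prod_{\ell\in C}\Delta_{t_\ell e_\ell}\Big)f(0),$$

the terms in which $C$ contains a pair of $\mathcal J$ vanish. So $r-P$ has the form (ii), and $P$ satisfies (i).

Rational multiples of balanced pairs are balanced. Each homogeneous part of $P$ therefore satisfies (i), and we may suppose that

$$P(t)=\sum_{i_1,\dots,i_d} P_{i_1\dots i_d}\,t_{i_1}\cdots t_{i_d}$$

with symmetric coefficients. Degrees $d\le1$ are trivial. For $d\ge2$, it suffices to show that the coefficients indexed by the rows of $Q^{(d)}$ form a vector in its column space. Subtracting a combination of the $(\lambda_k\cdot t)^d$ then leaves only monomials supported on sets in $\mathcal C$.

This is automatic if $Q^{(d)}$ has full row rank. By A4, we may suppose that it has rank $K$.

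**Step 2: a representation by arbitrary functions.** Consider finitely supported measures $\mu$ on $\Gamma$ with rational weights. If every image $\pi_j\mu$ is zero, the positive and negative parts of an integer multiple of $\mu$ form a balanced pair. Hence $\int P(\bar t)\,\mu(dt)=0$.

The $\mathbb Q$-linear map $\mu\mapsto\int P(\bar t)\,\mu(dt)$ therefore factors through $\mu\mapsto(\pi_j\mu)_j$. Extend the factored map $\mathbb Q$-linearly to all tuples of finitely supported rational measures. Evaluating at point masses gives complex-valued functions $\rho_j$ such that

$$P(\bar t)=\sum_j\rho_j(\pi_jt)\qquad\text{for all }t\in\Gamma. \tag{13}$$

**Step 3: multi-additive maps.** Fix $k$, and take $(\ell,m)$ as in A3. For $k'\ne k$, some two-by-two minor of $(a_k,a_{k'})$ is invertible in $\mathcal O$. So there is a vector of $\Gamma$ on which $\pi_{k'}$ is zero and $\pi_k$ is one. To these $K-1$ vectors add $e_\ell/a_{\ell k}$, $e_m/a_{mk}$, and $d$ further copies of $e_\ell/a_{\ell k}$.

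Difference (13) along arbitrary $\mathcal O$-multiples of these $K+d+1$ vectors. The left side vanishes, and so do all terms with $j\ne k$. Since $\pi_k$ is onto, all differences of $\rho_k:\mathcal O\to\mathbb C$ of order $K+d+1$ vanish.

A complex function on an abelian group whose differences of some order all vanish is a finite sum of diagonals of symmetric multi-additive maps (Djoković, 1969). Let $F_k:\mathcal O^d\to\mathbb C$ be the $d$-additive map in this expansion of $\rho_k$.

By (13), the function $P(\bar t)-\sum_k\rho_k(a_k\cdot t)$ is annihilated by $\Delta_{xe_\ell}\Delta_{ye_m}$, for all $x,y\in\mathcal O$ and $(\ell,m)\in\mathcal J$. Multiply $t$, $x$ and $y$ by an integer, and extract the coefficient of its $d$th power. The same property follows for

$$P(\bar t)-\sum_kF_k(a_k\cdot t,\dots,a_k\cdot t).$$

Now let $i=(i_1\le\dots\le i_d)$ index a row of $Q^{(d)}$, so that it contains a pair of $\mathcal J$. Difference this last function along $x_1e_{i_1},\dots,x_de_{i_d}$ and divide by $d!$. We obtain

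$$\sum_{k=1}^KF_k(a_{i_1k}x_1,\dots,a_{i_dk}x_d)=P_i\,\bar x_1\cdots\bar x_d\qquad\text{for all }x\in\mathcal O^d. \tag{14}$$

**Step 4: elimination.** On the complex vector space of $d$-additive maps, define the linear operators

$$(O_{ik}F)(x_1,\dots,x_d)=F(a_{i_1k}x_1,\dots,a_{i_dk}x_d).$$

They commute. The nonzero map $E(x)=\bar x_1\cdots\bar x_d$ is a common eigenvector, with $O_{ik}E=Q^{(d)}_{ik}E$. Equation (14) reads

$$\sum_kO_{ik}F_k=P_iE.$$

Choose $K$ rows of $Q^{(d)}$ whose determinant $\varpi$ is nonzero. Let $O$ be the determinant of the corresponding matrix of commuting operators, so that $OE=\varpi E$. Multiplying these $K$ equations by the adjugate matrix gives $OF_k=c_kE$ for some complex numbers $c_k$.

Finally, apply $O$ to the equation of an arbitrary row $i$. This gives $\sum_kQ^{(d)}_{ik}c_k=\varpi P_i$. The vector $(P_i)$ is therefore in the column space of $Q^{(d)}$, as required. ∎

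### A.3 Proof of Theorem 3

By Lemma 1, at $\widetilde\Lambda=\Lambda$ the joint law of the pairs $(T_b^+,T_b^-)$ is invariant under swaps within any collection of groups. Conditionally on the orbit under these swaps, $\widehat{\mathcal D}$ has the law of $\widehat{\mathcal D}_\epsilon$ under $\mathbb P_\epsilon$. Hence $\widehat p(\Lambda)$ is uniform, which proves (i).

For any candidate, $\mathbb E_\epsilon\widehat{\mathcal D}_\epsilon^2\le4J/n_0$. By Markov's inequality, $\widehat{\mathcal D}^2\le4J/(\alpha n_0)$ on $\mathcal S_\alpha$.

It remains to compare $\widehat{\mathcal D}$ with $\mathcal D$. Let $\widehat\varphi^+$ be the empirical characteristic function of the $T_b^+$ for one pair of $\mathcal J$. Symmetrization gives

$$\mathbb E\sup_{\widetilde\Lambda}\|\widehat\varphi^+-\varphi^+\|_{L^2(\gamma)}^2\le\frac4{n_0^2}\,\mathbb E\sup_{\widetilde\Lambda}\sum_{b,b'}\epsilon_b\epsilon_{b'}\,e^{-|T_b^+-T_{b'}^+|^2/2}. \tag{15}$$

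The exponent is a quadratic form in the observations of two groups. These forms lie in a fixed finite-dimensional space. The exponentials therefore form a bounded VC-subgraph class, and have polynomial covering numbers in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Section 2.6).

The expected oscillation of a Rademacher chaos of order two is at most a constant times the integral of its log covering numbers (de la Peña and Giné, 1999, Corollary 5.1.8). The off-diagonal terms in (15) thus have expected supremum $O(n_0)$. The diagonal terms sum to $n_0$.

The same argument applies to $T^-$. By the triangle inequality,

$$\mathbb E\sup_{\widetilde\Lambda\in\mathcal S_\alpha}\mathcal D(\widetilde\Lambda)\le c\,(\alpha N)^{-1/2}, \tag{16}$$

with $c$ depending only on $K$ and $L$. Theorem 1 now gives (ii). ∎

### A.4 Proof of Lemma 3

Let $\dot\Lambda$, with columns $\dot\lambda_k$, be the derivative of $\Lambda(\theta)$ in direction $h$. Let $\dot\varphi(t)=\mathbb E[\mathrm i\,(t\cdot\dot\Lambda X)\,e^{\mathrm it\cdot Y}]$ be the corresponding derivative of $\varphi$. Differentiating $\mathbb E_{\theta,\nu}\kappa_r(\theta)=0$ gives

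$$D_rh=\frac d{dy}\Big|_{y=0}\mathbb E_{\theta^0+yh,\nu}\,\kappa_r(\theta^0)=\mathbb E[\nabla g_r(Y)\cdot\dot\Lambda X]. \tag{17}$$

Consider a complex kernel (4) for which the common value $\Pi$ of (3) is nonzero. Write $[f]=\sum_if(t_i)-\sum_if(t'_i)$. The derivative and the projection of this kernel are

$$Dh=\Pi\,[\dot\varphi/\varphi],\qquad g(y)=\Pi\,\big[t\mapsto e^{\mathrm it\cdot y}/\varphi(t)\big]. \tag{18}$$

Put $\mathcal I^q=(D^q)^{\mathrm T}(V^q+q^{-1}\mathrm{Id})^{-1}D^q$. Then

$$h^{\mathrm T}\mathcal I^qh=\max_a\big(2a^{\mathrm T}D^qh-a^{\mathrm T}V^qa-|a|^2/q\big),$$

which increases to $\mathcal I(h)$. A finite limit of quadratic forms is a quadratic form, so $\mathcal I^q\to\mathcal I$.

Suppose that $\mathcal I(h)=0$ for some $h\ne0$. Then $D_rh=0$ for all $r$. By (18) and continuity, every small cube near the origin annihilates

$$\dot\varphi(t)/\varphi(t)=\sum_k(\dot\lambda_k\cdot t)\,\psi_k'(\lambda_k\cdot t).$$

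Some $\dot\lambda_k$ is nonzero. It is not proportional to $\lambda_k$, because one entry of that column is fixed at 1.

Take a cube with one step $v_k\perp\lambda_k$ such that $\dot\lambda_k\cdot v_k\ne0$, two steps along each $v_{kk'}$, and steps along $e_\ell$ and $e_m$ for the pair given by A3. All terms with $k'\ne k$ vanish. It follows that all small differences of order $2K$ of the continuous function $\psi'_k$ vanish near zero. Then $\psi_k$ is a polynomial near zero, so $X_k$ is Gaussian, a contradiction.

Finally, let $U$ have a density $f$ with finite Fisher information. Integration by parts in (17) gives $D_rh=-\mathbb E[g_r(Y)\,\dot\Lambda X\cdot(\nabla f/f)(U)]$. The Cauchy–Schwarz inequality shows that (5) is finite. ∎

### A.5 Proof of Theorem 4

**Exactness.** We have $|Z_b(\theta)|\le2\sqrt{nq}$, so the indicator in (7) keeps $\tau_b$ in $[0,1]$. Under $(\theta,\nu)$, the vector $Z_b(\theta)$ has mean zero. It is independent of the pilot blocks and of the earlier main blocks. Hence $(\tau_b)$ is a bounded martingale, and $\mathbb E\tau_B=\alpha$.

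**A uniform expansion.** Assume A5, and let the data be generated by $\theta^N=\theta^0+h/\sqrt N$. The argument covers both (6) and (8). Put

$$W_q=W(V^q,D^q),\qquad Z_b=Z_b(\theta^N),\qquad S_b=B^{-1/2}\sum_{i\le b}Z_i,$$

$$\mu(\theta)=\sqrt{nB}\;W_q^{\mathrm T}D^q(\theta^N-\theta),\qquad \Theta_N=\{\theta\in\Theta:|\theta-\theta^0|\le N^{-1/2}\log N\}.$$

**Lemma 4** *Under A5,*

$$\sup_{\theta\in\Theta_N}\big|\tau(\theta)-u\big(1,W_q^{\mathrm T}S_B+\mu(\theta)\big)\big|\to0$$

*in probability. Moreover, $\mathbb E\,u(1,W_q^{\mathrm T}S_B+\mu)-u(0,\mu)\to0$ uniformly in $\mu\in\mathbb R^s$.*

*Proof.* The symbols $\widetilde O$ and $\widetilde O_P$ hide fixed powers of $\log N$. All bounds are uniform in $\theta\in\Theta_N$.

*1. Population weights.* Let $G$ be given by (6) at $(V^q,D^q)$. Clearly $G^{\mathrm T}V^qG\le\mathcal I^q$. Taking $a=Gh'$ in (5), for arbitrary $h'$, gives $G^{\mathrm T}V^qG\ge2\mathcal I^q-\mathcal I$. Hence

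$$G^{\mathrm T}V^qG\to\mathcal I,\qquad G^{\mathrm T}D^q=\mathcal I^q\to\mathcal I. \tag{19}$$

The matrices $V^q$, $D^q$ and $(V^q+q^{-1}\mathrm{Id})^{-1}$ have norms $\widetilde O(1)$. So $W_q$ is defined for large $N$, has norm $\widetilde O(1)$, and satisfies $W_q^{\mathrm T}V^qW_q=\mathrm{Id}$.

*2. Block moments.* The $Z_b$ are independent, have mean zero, and are bounded by $\widetilde O(N^{1/8})$. For a kernel of length $H$, the terms of order at least two in the Hoeffding decomposition contribute at most $4H^2/n$ to the variance of the corresponding coordinate of $Z_b$.

The covariances of the first-order terms are sums of $\widetilde O(1)$ products of $\widetilde O(1)$ values of the characteristic function. They change by $\widetilde O(N^{-1/2})$ between $\theta^0$ and $\theta^N$. Since second moments are finite, so does the mean derivative of each kernel. Therefore

$$\mathbb EZ_bZ_b^{\mathrm T}=V^q+\widetilde O(N^{-1/4}),\qquad -n^{-1/2}\,\mathbb E\,\partial_\theta Z_b(\theta^N)=D^q+\widetilde O(N^{-1/2}). \tag{20}$$

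The first two derivatives of $Z_b(\theta)$ are bounded by $\widetilde O(\sqrt n)$ times the block average of $1+|Y|^2$. It follows that the average of

$$\sup_{\theta\in\Theta_N}\big|Z_b(\theta)Z_b(\theta)^{\mathrm T}-Z_bZ_b^{\mathrm T}\big| \tag{21}$$

is $\widetilde O_P(N^{-1/4})$, both over the pilot blocks and over the main blocks.

*3. Estimated weights and partial sums.* We have $\mathbb E|Z_b|^4=\widetilde O(n)$. Chebyshev's inequality and the bounds of step 2 show that $\widehat V-V^q$ and $\widehat D-D^q$ are $\widetilde O_P(N^{-1/8})$. By step 1, so is $\widehat W-W_q$.

Expand $Z_i(\theta)$ to second order around $\theta^N$. Apply Doob's inequality to the centered partial sums of the first derivatives. Uniformly in $b$,

$$B^{-1/2}\sum_{i\le b}Z_i(\theta)=S_b+\frac bB\sqrt{nB}\,D^q(\theta^N-\theta)+\widetilde O_P(N^{-3/8}).$$

Also $\max_b|S_b|=\widetilde O_P(1)$ and $|\mu(\theta)|=\widetilde O(1)$. Thus, uniformly in $b$,

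$$x_b=W_q^{\mathrm T}S_b+\frac bB\mu(\theta)+\widetilde O_P(N^{-1/8}). \tag{22}$$

*4. The hedging error.* The function $u$ solves $\partial_yu+\frac12\operatorname{tr}\nabla_x^2u=0$. It is obtained by Gaussian smoothing with variance at least $\eta$, so its derivatives of any fixed order are $\widetilde O(1)$.

Put $d_b=x_b-x_{b-1}$. Then $\max_b|d_b|=\widetilde O_P(N^{-1/4})$ and $\sum_b|d_b|^2=\widetilde O_P(1)$. Taylor's formula gives, uniformly in $b$,

$$u\big(\tfrac bB,x_b\big)-\alpha-B^{-1/2}\sum_{i\le b}w_i\cdot Z_i(\theta)=\frac12\sum_{i\le b}\operatorname{tr}\Big[\nabla_x^2u\big(\tfrac{i-1}B,x_{i-1}\big)\big(d_id_i^{\mathrm T}-B^{-1}\mathrm{Id}\big)\Big]+\widetilde O_P(N^{-1/4}). \tag{23}$$

By (20), (21) and (22), the sum on the right is within $\widetilde O_P(N^{-1/8})$ of $\mathcal M_b(\mu(\theta))$, where

$$\mathcal M_b(\mu)=\frac1B\sum_{i\le b}\operatorname{tr}\Big[\nabla_x^2u\big(\tfrac{i-1}B,\,W_q^{\mathrm T}S_{i-1}+\tfrac{i-1}B\mu\big)\,W_q^{\mathrm T}\big(Z_iZ_i^{\mathrm T}-\mathbb EZ_iZ_i^{\mathrm T}\big)W_q\Big].$$

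For fixed $\mu$, this is a martingale with final variance $\widetilde O(n/B)=\widetilde O(N^{-1/2})$. Its maximum modulus exceeds $N^{-1/8}$ with probability $\widetilde O(N^{-1/4})$. It is Lipschitz in $\mu$, with a constant that is $\widetilde O_P(1)$ uniformly in $b$.

Cover the range of $\mu(\theta)$ by a grid of mesh $N^{-1/(8s)}$, which has $\widetilde O(N^{1/8})$ points. A union bound shows that the left side of (23) is $\widetilde O_P(N^{-1/(8s)})$, uniformly in $b$ and $\theta$.

The values of $u$ lie in $[\eta\alpha,\,1-\eta(1-\alpha)]$, whereas $\max_b|w_b|\sqrt{nq/B}=\widetilde O_P(N^{-1/4})$. Induction on $b$ now shows that, with probability tending to one, every indicator in (7) equals one for every $\theta\in\Theta_N$. Equations (22) and (23) at $b=B$ give the first claim.

For the second claim, apply the same Taylor formula to the process $\mu+W_q^{\mathrm T}S_b$ and take expectations. The linear terms have mean zero. The expected sums of the quadratic terms and of the remainders are $\widetilde O(N^{-1/4})$, by (20) and the bound on $Z_b$. ∎

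**Local power.** With the weights (6), equation (19) and $nB/N\to1$ give $\mu(\theta^0)\to\mathcal I^{1/2}h$. By Lemma 4, the power differs by $o(1)$ from

$$u(0,\mu(\theta^0))=\eta\alpha+(1-\eta)\,\mathbb E\,\Psi\big(\mathcal Z+\mu(\theta^0)/\sqrt{1+\eta}\big).$$

The map $\mu\mapsto\mathbb E\Psi(\mathcal Z+\mu)$ is continuous, and (ii) follows. ∎

### A.6 Proof of Theorem 5

At the true $\theta$,

$$\tau^*(\theta_1)\le(1-\eta)\big(\tau(\theta)+\mathbf 1\{\Lambda(\theta)\notin\mathcal S_{\alpha\eta}\}\big).$$

The martingale argument of Section A.5 applies to the weights (8). With Theorem 3, the right side has mean $(1-\eta)(\alpha+\alpha\eta)\le\alpha$. This proves (i).

For (ii), compute $\delta$ relative to $\Lambda(\theta^0)$. Since each column has an entry fixed at 1, $\delta(\Lambda(\theta))$ is at least a positive multiple of $|\theta-\theta^0|$ near $\theta^0$. It is continuous and vanishes nowhere else on $\Theta$. By compactness, such a bound holds on all of $\Theta$.

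The characteristic functions of $Y$ under $\theta^N$ and $\theta^0$ differ by $O(|t|N^{-1/2})$. The corresponding discrepancies $\mathcal D$ therefore differ by $O(N^{-1/2})$, uniformly over candidates. Apply (16) under $\theta^N$ and Theorem 1 under $\theta^0$. Every $\theta\in\Theta$ with $\Lambda(\theta)\in\mathcal S_{\alpha\eta}$ is then within $O_P(\sqrt{\log N/N})$ of $\theta^0$. With probability tending to one, all these points lie in $\Theta_N$.

Under (8), we have $G_1^{\mathrm T}D^q=e_1^{\mathrm T}$, and $G_1^{\mathrm T}V^qG_1\to\sigma^2$ by (19). So $\mu(\theta)$ takes a single value $\mu_N$ on $\{\theta:\theta_1=\theta_1^0\}$, and $\mu_N\to h_1/\sigma$. Lemma 4 gives

$$\tau^*(\theta_1^0)\ge u(1,W_q^{\mathrm T}S_B+\mu_N)-o_P(1).$$

All terms are bounded, and the mean of the first term on the right tends to $\Phi(h_1/\sigma-z_\alpha)$. ∎

### A.7 Proof of Theorem 6

**Step 1: the residual is a sum of ridge functions.** By (5), $(a^{\mathrm T}D^qh)^2\le\mathcal I(h)\,a^{\mathrm T}V^qa$. The Riesz representation theorem gives a function $g^h$ in the closed span of the $g_r$, linear in $h$, such that

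$$\mathbb E[g^h(Y)g_r(Y)]=D_rh\ \text{ for all }r,\qquad \mathbb E[g^h(Y)^2]=h^{\mathrm T}\mathcal Ih,\qquad \mathbb E\,g^h(Y)=0.$$

Define

$$r^h(t)=\frac{\dot\varphi(t)-\mathbb E[g^h(Y)e^{\mathrm it\cdot Y}]}{\varphi(t)}. \tag{24}$$

This function is infinitely differentiable, because all moments are finite and $\varphi$ has no zeros. By (18), it satisfies statement (i) of Theorem 2. Hence $r^h=\sum_jr^h_j\circ\pi_j$ with smooth $r_j^h$.

We choose the $r^h_j$ linear in $h$ by working on a basis. Since $r^h(0)=0$ and $r^h(-t)=\overline{r^h(t)}$, where the bar now denotes conjugation, we can symmetrize and center each $r_j^h$ so that it has the same two properties.

**Step 2: auxiliary noise.** Let $f$ be the probability density proportional to

$$\operatorname{sinc}(x)^{2\beta}+\operatorname{sinc}(x+\pi/2)^{2\beta},\qquad \operatorname{sinc}x=(\sin x)/x.$$

It lies between two positive multiples of $(1+|x|)^{-2\beta}$, so it has a finite moment of order $\beta$. Its Fourier transform has compact support.

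Let $\xi$ now denote a vector with independent coordinates of density $f$, and let $f^\otimes$ be its density. For any smooth $\varrho$ with $\varrho(-x)=\overline{\varrho(x)}$, there is a real function $b$, bounded and with bounded gradient, such that

$$\mathbb E[b(\xi)e^{\mathrm ix\cdot\xi}]=\varrho(x)\,\mathbb Ee^{\mathrm ix\cdot\xi}. \tag{25}$$

To construct it, take a real Schwartz function $\omega$ whose Fourier transform equals $\varrho$ on the support of the characteristic function of $\xi$. Put $b=(f^\otimes*\omega)/f^\otimes$. This is bounded, because $f^\otimes(x-y)/f^\otimes(x)$ is bounded by a polynomial in $|y|$. The case $\varrho(x)=-\mathrm ix$ shows that $f'/f$ is bounded, and the bound on $\nabla b$ follows.

Take independent noises of this kind, also independent of $(X,U)$: a scalar $\xi_k$ for each factor and a vector $\xi_C\in\mathbb R^C$ for each $C\in\mathcal C$. For small $a>0$, set

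$$X_k^*=X_k+a^2\xi_k,\qquad U^*=U+a\sum_{C\in\mathcal C}\xi_C,$$

where $\xi_C$ is extended by zeros. Let $\nu^*$ be the law of $(X^*,U^*)$.

Write $a_j$ for the scale of $\xi_j$, either $a^2$ or $a$. Let $b_j^h$ satisfy (25) with $\varrho(x)=r_j^h(x/a_j)$, chosen linearly in $h$. It has mean zero. For $\zeta\in\mathbb R^p$ so small that all $|b_j^\zeta|\le1/2$, multiply the density of each $\xi_j$ by $1+b_j^\zeta$. Call the resulting latent law $\nu^\zeta$, so that $\nu^0=\nu^*$. These laws belong to $\mathcal N$, and to $\mathcal N_\varepsilon$ once $a$ is small.

**Step 3: scores.** Consider the parametric model $(\Lambda(\theta),\nu^\zeta)$. Its observations can be generated with the fixed matrix $\Lambda(\theta^0)$, provided that each singleton noise $\xi_{\{\ell\}}$ is shifted by $a^{-1}[(\Lambda(\theta)-\Lambda(\theta^0))X^*]_\ell$.

After this shift, the joint density of $(X,U)$ and the noises, relative to $\nu$ times Lebesgue measure, is positive and continuously differentiable in $(\theta,\zeta)$. Its score is bounded by a constant times $1+|X^*|$, and its information is continuous. It is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). This property passes to the law of the observation, whose score is the conditional expectation of the latent score (Bickel et al., 1993, Proposition A.5.5).

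At $(\theta^0,0)$, write the observation as $Y^*=Y+E$, where $E$ is the total added noise. Let $\varphi_E$ be its characteristic function. The scores in direction $h$ are

$$s_\zeta^h=\mathbb E\Big[\sum_jb_j^h(\xi_j)\,\Big|\,Y^*\Big],\qquad s_\theta^h=-a^{-1}\,\mathbb E\Big[\sum_\ell(\dot\Lambda X^*)_\ell\,\frac{f'}f(\xi_{\{\ell\}})\,\Big|\,Y^*\Big].$$

Let $\widetilde s^{\,h}$ be $s^h_\theta$ with $X^*$ replaced by $X$. Since $X^*-X$ has scale $a^2$, we have $\|s_\theta^h-\widetilde s^{\,h}\|_2\le ca|h|$, with $c$ independent of $a$. By (25),

$$\mathbb E[\widetilde s^{\,h}e^{\mathrm it\cdot Y^*}]=\dot\varphi(t)\varphi_E(t),\qquad \mathbb E[s_\zeta^he^{\mathrm it\cdot Y^*}]=r^h(t)\varphi(t)\varphi_E(t).$$

Subtract, and use (24) and the uniqueness of Fourier transforms. This gives

$$\widetilde s^{\,h}-s_\zeta^h=\mathbb E[g^h(Y)\mid Y^*].$$

Conditional expectation does not increase the $L^2$ norm, and $\mathcal I$ is positive definite. Hence, for $a$ small enough,

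$$\|s_\theta^h-s_\zeta^h\|_2\le(1+\varepsilon)\,(h^{\mathrm T}\mathcal Ih)^{1/2}\qquad\text{for all }h. \tag{26}$$

**Step 4: conclusion.** The submodel with $\zeta=\theta^0-\theta$ has score $s_\theta^h-s_\zeta^h$. So (26) proves (i).

For (ii), put $h^*=h_1\mathcal I^{-1}e_1/\sigma^2$. Then $h_1^*=h_1$ and $(h^*)^{\mathrm T}\mathcal Ih^*=h_1^2/\sigma^2$. Compare the alternative $(\theta,\zeta)=(\theta^0+h/\sqrt N,\,0)$ with

$$(\theta,\zeta)=\big(\theta^0+(h-h^*)/\sqrt N,\ h^*/\sqrt N\big).$$

For large $N$, the second point satisfies the null hypothesis and its latent law lies in $\mathcal N_\varepsilon$.

Let $v=\|s_\theta^{h^*}-s_\zeta^{h^*}\|_2$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2) and Le Cam's third lemma, the log-likelihood ratio of the first sequence to the second converges under the second to a normal law with mean $-v^2/2$ and variance $v^2$. The Neyman–Pearson lemma bounds the limiting power of $\chi_N$ by $\Phi(v-z_\alpha)$. By (26), $v\le(1+\varepsilon)h_1/\sigma$. ∎
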